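# Classification Error of Graph Neural Networks in the Mean-field Regime: Sharp Generalization Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminian, He, Reinert, Szpruch and Cohen (2024) proved that mean-field graph neural networks, trained on $n$ graphs by KL-regularized risk minimization, have expected generalization error $O(1/n)$. With mean-readout and bounded units, their bound is independent of the graph size $N$ and the feature dimension $k$. It concerns the convex training loss. We determine how much of it survives for the misclassification rate of the same predictor.

At fixed temperature, and over distributions with noisy labels, the worst-case gap between test and training error is $\Theta(n^{-1/2})$ for ReLU. For Tanh graph convolutional networks it is $\min\{1,(\binom{N+k}{k}/n)^{1/2}\}$, up to a factor that stays bounded when either $N$ or $k$ is fixed. For a clipped linear activation it is at least $1/2$ for every $n$. The lower bounds hold at every temperature. In particular, a Tanh network can memorize $n$ random labels on cycles with $O(\log n)$ nodes and features, while its logistic generalization error is $O(1/n)$. The upper bounds need no margin condition, although the model class can have infinite VC dimension.

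## 1 Introduction

Graph neural networks (GNNs) are commonly trained with a convex loss and judged by their accuracy. When the hidden layer is very wide, parameter counting cannot explain why training accuracy should predict test accuracy. An explanation has to use the learning algorithm.

Aminian et al. (2024) analyze one such algorithm for graph classification. They consider infinitely wide one-hidden-layer graph convolutional networks (GCNs) and message passing networks (MPGNNs), and study the Gibbs measure that minimizes the KL-regularized empirical risk. For mean-readout, inverse temperature $\alpha$ and units bounded by $M$, their Theorem 4.9 bounds the expected generalization error of the logistic loss by $O(\alpha M^2/n)$.

We ask how far this guarantee extends to classification error. The answer depends on a property that their bound does not register: how much the contributions of different nodes can cancel in the readout. Our contributions are the following.

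- We show that the $O(1/n)$ rate fails for classification error in every nontrivial model of this kind.
- For Tanh GCNs, we prove that the worst-case gap stays bounded away from zero until $n$ reaches the order of $\binom{N+k}{k}$. For MPGNNs with fixed $k$, this threshold is squared.
- We prove a margin-free upper bound $O(\sqrt{D/n})$ in terms of an angular dimension $D$. Estimating $D$ shows that the lower bounds have the right exponents.
- We give an explicit memorization example on cycles. It uses Tanh, logistic loss and uniform random labels, as do the synthetic experiments of Aminian et al.

**Notations:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a prior $\pi$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, and $\|\cdot\|_\infty$ to $L^\infty(\pi)$. For bounded $V$, let $\pi_V$ be the probability measure proportional to $e^V\pi$, with expectation $\mathbb E_V$. We set $\operatorname{sgn}0=0$. Positive constants $c,C$ may change between occurrences.

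## 2 Our Model

### 2.1 Preliminaries

**Graph samples:** Fix a family $\mathcal A$ of graphs with at most $N$ nodes. An input is any pair $x=(\mathbf F,\mathbf A)$, where $\mathbf A\in\mathcal A$ has $N_x$ nodes and the rows of $\mathbf F\in\mathbb R^{N_x\times k}$ have norm at most one. The training samples $Z_i=(X_i,Y_i)$, $1\le i\le n$, are i.i.d. with law $\mu$ and labels in $\{-1,1\}$. Their empirical measure is $\mu_n$.

**Graph filters:** A filter assigns a square matrix $G(\mathbf A)$ to each graph. An example is the symmetric normalized filter $\tilde L=\tilde{\mathbf D}^{-1/2}(\mathbf A+I)\tilde{\mathbf D}^{-1/2}$, where $\tilde{\mathbf D}$ is the degree matrix of $\mathbf A+I$. Node $j$ presents a vector $z_j(x)\in\mathbb R^p$ to the hidden layer:

$$
\begin{aligned}
\text{GCN }(p=k):&\quad z_j=G(\mathbf A)[j,:]\mathbf F,\\
\text{MPGNN }(p=2k):&\quad z_j=\big(\mathbf F[j,:],\ \rho(G(\mathbf A)[j,:]\zeta(\mathbf F))\big).
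\end{aligned}
$$

Here $\rho$ and $\zeta$ are fixed maps.

### 2.2 Problem Formulation

**Pooled unit:** With activation $\varphi$ and mean-readout, a unit with parameters $(a,w)$ outputs

$$\Phi_x(a,w)=\frac a{N_x}\sum_{j=1}^{N_x}\varphi(w\cdot z_j(x)).$$

Under the prior $\pi$, the weight $a$ is uniform on $[-1,1]$, and $w$ is independent and uniform on the unit ball of $\mathbb R^p$. A *generic GNN* allows any prior $\pi$ and any jointly measurable family of bounded functions $\Phi_x$.

**Gibbs measure:** The learning algorithm minimizes

$$\frac1n\sum_{i=1}^n\log\big(1+e^{-Y_i\mathbb E_m\Phi_{X_i}}\big)+\frac1\alpha\mathrm{KL}(m\|\pi)$$

over probability measures $m$. The minimizer is unique and satisfies a fixed-point equation (Hu et al., 2021; Aminian et al., 2024, Section 4). Namely, $m=\pi_V$, the predictor is $f(x)=\mathbb E_V\Phi_x$, and

$$V=\frac\alpha n\sum_{i=1}^n c_iY_i\Phi_{X_i},\qquad c_i=\frac1{1+e^{Y_if(X_i)}}.\tag{1}$$

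With $\chi(t)=\frac12\tanh(t/2)$, we have $c_iY_i=Y_i/2-\chi(f(X_i))$.

**Classification gap:** Let $\mathrm{err}(f,\mu)=\frac12\int(1-y\operatorname{sgn}f(x))\,d\mu$, so that ties are broken at random. Define

$$\mathrm{gap}_n(\mu)=\mathbb E\big[\mathrm{err}(f,\mu)-\mathrm{err}(f,\mu_n)\big],\qquad \Delta_n=\sup_{\mu\in\mathcal P_\eta}\mathrm{gap}_n(\mu).$$

Here $\eta\in(0,1/2]$ is fixed, and $\mathcal P_\eta$ consists of the laws with $\eta\le\mathbb P(Y=1\mid X)\le1-\eta$. The law of $X$ is unrestricted. All our lower bounds use *random labels*, meaning that $Y$ is uniform and independent of $X$. The test error is then exactly $1/2$.

## 3 Related Works

**Graph classification and generalization error:** Garg et al. (2020) and Liao et al. (2021) bound the test error of finite-width GNNs by an empirical margin loss plus a complexity term. Such bounds do not control the distance between test error and training error when margins are small. Morris et al. (2023) and Daniëls and Geerts (2024) prove that GNN classes can have infinite VC dimension. This shows that some parameters fit arbitrary labels, but not that a strongly regularized algorithm finds them.

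**Generalization and stability:** The $O(1/n)$ bounds of Aminian et al. (2023, 2024) concern convex losses. Bousquet and Elisseeff (2002) transfer real-valued stability to classification through a margin loss. The closest precedent for our upper bound is Devroye and Wagner (1979), who use anti-concentration to analyze the leave-one-out estimate of potential function rules. Their score is a sum of independent terms. Ours solves the nonlinear equation (1), and we study the training error itself. Lemma B.1 is a nonlinear inequality of Littlewood–Offord type (Erdős, 1945). Its clipped test function comes from the concentration approach to Stein's method (Chen and Shao, 2007).

**Cancellation in pooling:** Davidson and Dym (2025), following Amir et al. (2023), use multisets with matching moments, and second differences for piecewise linear activations, to show that pooling separates some inputs poorly. We borrow both devices. We use them to produce many nearly orthogonal embeddings, and we prove a converse that limits their number. The ridge polynomials in Lemma C.1 are classical (Logan and Shepp, 1975; Petrushev, 1998). Our control of an analytic family by its first Taylor coefficients is in the spirit of Roytwarf and Yomdin (1997).

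## 4 The Classification Gap of KL-Regularized Empirical Risk Minimization

We use the following assumptions. Proofs are in the appendices.

**Assumption 4.1 (Unit function).** Every $\Phi_x$ has mean zero under $\pi$, and some $\Phi_x$ is nonzero. There is $M$ such that, for all $l$, all inputs $x_1,\dots,x_l$ and independent uniform signs $\sigma_i$,

$$\mathbb E\Big\|\sum_{i=1}^l\sigma_i\Phi_{x_i}\Big\|_\infty\le M\sqrt l.$$

In particular, $\|\Phi_x\|_\infty\le M$.

**Assumption 4.2 (Node vectors and activation).** There is $B\ge1$ with $|z_j(x)|\le B$ for all $x,j$. The activation is 1-Lipschitz, $\varphi(0)=0$, and some $\Phi_x$ is nonzero.

**Assumptions Discussion:** For a GCN, $B$ can be any bound on the absolute row sums of the filters. Assumption 4.2 implies Assumption 4.1 with $M=2B$. Centering follows from the symmetry of $a$. For the other condition, write the readout of $x_i$ as an expectation over a uniform node $J_i$. Jensen's inequality and the contraction inequality bound the Rademacher average by $2\mathbb E|\sum_i\sigma_iz_{J_i}(x_i)|\le2B\sqrt l$.

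### 4.1 Lower Bounds via Orthogonal Units

We start with a case that can be solved exactly.

**Proposition 4.3 (Disjoint supports).** Let Assumption 4.1 hold. Suppose $X$ takes values in $\{x_1,\dots,x_L\}$, where the $\Phi_{x_l}$ are nonzero and have disjoint supports. With random labels, for every $\alpha>0$,

$$\mathrm{gap}_n(\mu)=\frac1{2n}\sum_{l=1}^L\mathbb E\Big|\sum_{i:X_i=x_l}Y_i\Big|.$$

The case $L=1$ shows that every generic GNN satisfying Assumption 4.1 has $\Delta_n\ge(12n)^{-1/2}$.

Analytic units cannot have disjoint supports. For them we use small pooled units whose directions are well spread.

**Proposition 4.4 (Spread directions).** Let Assumption 4.1 hold. Suppose there are random inputs $X^\varepsilon$, positive numbers $\delta_\varepsilon\to0$ and a random function $U$ such that $\|\Phi_{X^\varepsilon}/\delta_\varepsilon-U\|_\infty\to0$ almost surely as $\varepsilon\to0$. Suppose also that

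$$0<\|U\|\le1\ \text{a.s.},\qquad \mathbb E\|U\|^2\ge\tfrac12,\qquad \mathbb E\langle U,v\rangle^2\le\frac{\|v\|^2}d\quad\text{for all }v.$$

Then, for every $\alpha>0$, we have $\Delta_n\ge c\min\{1,\sqrt{d/n}\}$ with an absolute constant $c$. If $\|U\|=1$ almost surely, then also $\Delta_n\ge\frac12-\frac n{2d}$.

### 4.2 Upper Bound via Anti-Concentration

For $u\ne0$, write $\hat u=u/\|u\|$.

**Definition 4.5 (Angular dimension).** Let $D\in[1,\infty]$ be the least number such that

$$\sum_{i,j=1}^l\langle\hat\Phi_{x_i},\hat\Phi_{x_j}\rangle^2\ge\frac{l^2}D$$

for every finite list of inputs with nonzero pooled units.

**Theorem 4.6 (Classification gap and generic GNNs).** Under Assumption 4.1, every $\mu\in\mathcal P_\eta$ satisfies

$$|\mathrm{gap}_n(\mu)|\le C(\alpha,M,\eta)\sqrt{D/n}.$$

There is no logarithmic factor, and the norms $\|\Phi_x\|$ may range over arbitrarily many scales. The pooled units may span an infinite-dimensional space. It is enough that a fixed subspace captures a fraction of each of them.

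**Lemma 4.7.** If an orthogonal projection $\Pi$ of rank $d$ satisfies $\|\Pi\Phi_x\|^2\ge\gamma\|\Phi_x\|^2$ for all $x$, then $D\le d/\gamma^2$.

### 4.3 Over-Parameterized One-Hidden-Layer GCN

The next two lemmas describe what a readout over $N$ nodes can do. After rescaling, it can produce any odd ridge polynomial of degree at most $N$. Conversely, its angular dimension cannot be much larger than the dimension of the polynomials of that degree.

**Lemma 4.8 (Polynomials from the readout).** Let $N$ be odd, and let $\mathcal Q$ be a finite set of odd polynomials of degree at most $N$. There are $\kappa>0$ and vectors $b^{q,\varepsilon}\in\mathbb R^N$, tending to zero as $\varepsilon\downarrow0$, such that for every $q\in\mathcal Q$,

$$\frac1{\kappa\varepsilon^N}\cdot\frac1N\sum_{j=1}^N\tanh(t\,b_j^{q,\varepsilon})\longrightarrow q(t)\quad\text{uniformly on }[-1,1].$$

**Lemma 4.9 (Angular dimension of Tanh units).** Under Assumption 4.2 with $\varphi=\tanh$,

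$$D\le C_B^{\min(N,p)}\binom{N+p}p,$$

where $C_B$ depends only on $B$.

Combining these with Sections 4.1 and 4.2 gives our main result.

**Theorem 4.10 (Classification gap and GCN).** Consider a Tanh GCN under Assumption 4.2. Let $N$ be odd, and suppose $\mathcal A$ contains an $N$-node graph with invertible filter. For all $n,k\ge1$ and $\alpha>0$,

$$c\min\left\{1,\sqrt{\frac1n\binom{N+k}k}\right\}\le\Delta_n\le C(\alpha,B,\eta)\,C_B^{\min(N,k)}\sqrt{\frac1n\binom{N+k}k},$$

where $c$ is absolute. Moreover,

$$\Delta_n\ge\frac12-\frac{n}{\binom{N+k}k}.$$

**Remark 4.11 (Sharp exponents).** Fix $\alpha,B,\eta$. Since $\Delta_n\le1$, the theorem gives

$$\Delta_n\asymp\min\{1,\sqrt{N^k/n}\}\ \text{ for fixed }k,\qquad \Delta_n\asymp\min\{1,\sqrt{k^N/n}\}\ \text{ for fixed }N.$$

**Remark 4.12 (Graph filter).** The lower bound uses a single graph and varies only its features. For example, $\tilde L$ is invertible on a cycle whose length is not divisible by three. In that case $B=1$ and all degrees equal two, so no bound in terms of degrees or filter row sums can detect the effect.

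**Proposition 4.13 (Activation comparison).**

1. Under Assumption 4.2 with ReLU, $D\le36$. Hence $\Delta_n\asymp n^{-1/2}$, with constants independent of $N$ and $k$.
2. Let $\varphi(t)=\max\{-\frac12,\min\{t,\frac12\}\}$ in a GCN with $k=1$ and filter $\tilde L$. If $\mathcal A$ contains the edgeless four-node graph, then $\Delta_n\ge\frac12$ for all $n$ and $\alpha$.

### 4.4 Over-Parameterized One-Hidden-Layer MPGNN

An MPGNN unit sees a node's own feature separately from its message. This doubles the exponent of $N$.

**Theorem 4.14 (Classification gap and MPGNN).** A Tanh MPGNN under Assumption 4.2 satisfies

$$\Delta_n\le C(\alpha,B,\eta,k)\sqrt{N^{2k}/n}.$$

Suppose in addition that $\rho,\zeta$ are identity maps, $G(\mathbf A)=\mathbf A$, $N/2$ is odd, and $\mathcal A$ contains the perfect matching on $N$ nodes. Then, for every $\alpha>0$,

$$\Delta_n\ge c(k)\min\{1,\sqrt{N^{2k}/n}\}.$$

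### 4.5 Comparison to Previous Works

Table 1 compares the two notions of generalization error for the same predictor. To our knowledge, these are the first matching upper and lower bounds on the classification gap of mean-field GNNs.

| Model | Logistic loss (Aminian et al., 2024) | Classification gap (this paper) |
|---|---|---|
| ReLU GCN | $O(1/n)$ | $\Theta(n^{-1/2})$ |
| Tanh GCN, fixed $k$ | $O(1/n)$ | $\Theta(\min\{1,\sqrt{N^k/n}\})$ |
| Tanh GCN, fixed odd $N$ | $O(1/n)$ | $\Theta(\min\{1,\sqrt{k^N/n}\})$ |
| Tanh MPGNN, fixed $k$ | $O(1/n)$ | $\Theta(\min\{1,\sqrt{N^{2k}/n}\})$ |
| Clipped linear GCN, $N=4$, $k=1$ | $O(1/n)$ | $\Theta(1)$ |

*Table 1. Worst-case rates for fixed $\alpha,B,\eta$, under the hypotheses above.*

VC theory cannot give the Tanh upper bounds. Already for $N=k=1$, the functions $w\mapsto\tanh(wz)$ with distinct $z>0$ are linearly independent, so the mean-field class has infinite VC dimension.

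## 5 An Explicit Example

Theorem 4.10 uses node features that tend to zero. We now give an example with features of order one, in which a single distribution works for exponentially many sample sizes.

Take a Tanh GCN with filter $\tilde L$ on the $N$-cycle. Let $\Theta$ be a maximal set of unit vectors in $\mathbb R^k$ with $|\theta\cdot\theta'|\le1/2$ for distinct members. Draw $\theta$ uniformly from $\Theta$, set

$$\mathbf F[j,:]=\cos(2\pi j/N)\,\theta,$$

and attach a random label.

**Theorem 5.1 (Memorization on cycles).** There is an absolute constant $C_0$ with the following property. If $N\ge C_0k$ is odd, $n\le e^{k/32}$ and $0<\alpha\le e^k$, then with probability at least $1-e^{-k/16}$,

$$Y_if(X_i)\ge\alpha e^{-5N}\qquad\text{for all }i\le n.$$

Thus $N$ and $k$ of order $\log n$ suffice for training error $0$ and test error $1/2$, for every $\alpha\le n$. The margins are at least $\alpha n^{-O(1)}$. Margins must be small in any such example with $\alpha\ll n$, since the logistic generalization error is $O(\alpha/n)$.

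## 6 Conclusions and Future Work

The size-independent $O(1/n)$ guarantee for mean-field GNNs does not extend to classification error. For Tanh GCNs, the sample size at which training accuracy becomes reliable is governed by $\binom{N+k}k$, because an $N$-node readout can cancel to order $N$.

Our upper bounds require label noise, and their constants grow exponentially with $\alpha$. We leave open whether these restrictions are necessary for GCNs, and whether the factor $C_B^{\min(N,k)}$ can be removed. The size-dependent lower bounds use the absence of bias terms in the units of Aminian et al. If an independent output bias, uniform on $[-1,1]$ under the prior, is added to the unit, Lemma 4.7 with $d=1$ bounds $D$ in terms of $M$ alone.

## A Proofs of Section 4.1

**Proof of Proposition 4.3.** Let $n_l$ count the samples with input $x_l$, and let $S_l$ be the sum of their labels. By (1), $V=\sum_lt_l\Phi_{x_l}$, where

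$$S_l/2=nt_l/\alpha+n_l\chi(f(x_l)).$$

Disjointness and centering give

$$\mathbb E_\pi[\Phi_{x_l}e^V]=\mathbb E_\pi\big[\Phi_{x_l}(e^{t_l\Phi_{x_l}}-1)\big],$$

which has the sign of $t_l$. Therefore $f(x_l)$, $t_l$ and $S_l$ have the same sign, and the training error is $\frac12-\frac1{2n}\sum_l|S_l|$. For $L=1$, Hölder's inequality gives $(\mathbb E|S_1|)^2\ge(\mathbb ES_1^2)^3/\mathbb ES_1^4\ge n/3$. ∎

**Proof of Proposition 4.4.** Take independent copies $((X_i^\varepsilon)_\varepsilon,U_i)$ and random labels. As $\varepsilon\to0$, we have $f(X_i^\varepsilon)\to0$, so $c_i\to1/2$ in (1). Thus $V/\delta_\varepsilon\to\frac\alpha{2n}\sum_jY_jU_j$ in $L^\infty$. Expanding $e^V$ and using centering gives, almost surely,

$$\frac{Y_1f(X_1^\varepsilon)}{\delta_\varepsilon^2}\to\frac{\alpha\|U_1\|^2}{2n}(1+T),\qquad T=\sum_{j=2}^nY_1Y_j\frac{\langle U_1,U_j\rangle}{\|U_1\|^2}.$$

By Fatou's lemma and the symmetry of $T$,

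$$\Delta_n\ge\mathbb P(T>-1)-\tfrac12=\tfrac12\mathbb P(|T|<1).$$

If $\|U\|=1$, then $\mathbb ET^2\le n/d$, which proves the second claim.

For the first claim, Proposition 4.3 covers $d<32$, so let $d\ge32$. The event $\|U_1\|\ge1/2$ has probability at least $1/3$. Condition on such a $U_1$ and on $Y_1$. The summands of $T$ are then i.i.d. and symmetric, with variance at most $4/d$.

Hence $T$ has the law of $T_1-T_2+T_3$, with independent terms. Here $T_1,T_2$ are identically distributed sums of $\lfloor(n-1)/2\rfloor$ summands, and $T_3$ is zero or a single summand. Put $\sigma^2=2n/d$. Chebyshev's inequality gives

$$\mathbb P(|T_3|\le1/2)\ge1/2,\qquad \mathbb P(|T_1|\le2\sigma)\ge3/4.$$

Cover $[-2\sigma,2\sigma]$ by at most $8\sigma+1$ disjoint half-open intervals of length $1/2$. By Cauchy–Schwarz, $T_1$ and $T_2$ fall in the same interval with probability at least $9/(16(8\sigma+1))$. So $\mathbb P(|T|<1)\ge c/(1+\sigma)$. ∎

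## B Proofs of Section 4.2

For a function $H$ on $\{-1,1\}^n$, let $\partial_jH(y)$ be its value with $y_j$ set to $1$ minus its value with $y_j$ set to $-1$.

**Lemma B.1 (Nonlinear anti-concentration).** Let $Y_1,\dots,Y_n$ be independent signs with $p_j=\mathbb P(Y_j=1)\in[\eta,1-\eta]$. Suppose that, for $j$ in a set $J$, there are numbers $|a_j|\le K$ and $\lambda_j\ge1$ such that

$$|\partial_jH(y)-\lambda_ja_j|\le\lambda_jR(y)\quad\text{for all }y.$$

If $b=(\sum_{j\in J}a_j^2)^{1/2}>0$, then

$$\mathbb P(|H(Y)|\le K)\le\frac{8K\eta^{-1/2}+26\sqrt n\,\mathbb ER(Y)}b.$$

*Proof.* By scaling, assume $K=1$. Put $\vartheta=b/\sqrt{2n}$ and discard the indices with $|a_j|<\vartheta$. For the others, set

$$\beta_j=\operatorname{sgn}(a_j)\min\{1,\lambda_j|a_j|\},\qquad v=\sum_j\beta_j^2\ge b^2/2.$$

Let $\tilde H$ be $H$ clipped to $[-2,2]$, and let $Q=\sum_j\beta_j\partial_j\tilde H(Y)$. Conditioning on all coordinates but one, and then using Cauchy–Schwarz, gives

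$$\mathbb EQ=\mathbb E\Big[\tilde H(Y)\sum_j\beta_j\frac{Y_j-\mathbb EY_j}{2p_j(1-p_j)}\Big]\le2\sqrt{2v/\eta}.$$

Suppose $R(Y)\le\vartheta/2$. Then $\partial_jH(Y)$ has the sign of $\beta_j$ and modulus at least $|\beta_j|/2$, so $Q\ge0$. If also $|H(Y)|\le1$, one of the two values defining $\partial_jH(Y)$ lies in $[-1,1]$. Hence $|\partial_j\tilde H(Y)|\ge|\beta_j|/2$, and $Q\ge v/2$.

Suppose instead that $R(Y)>\vartheta/2$. Then

$$|\partial_j\tilde H|\le\min\{4,\lambda_j|a_j|(1+R/\vartheta)\}\le8|\beta_j|R/\vartheta.$$

In both cases,

$$Q/v\ge\tfrac12\mathbf 1\{|H|\le1\}-9R/\vartheta.$$

Taking expectations proves the lemma. ∎

Next we describe how the predictor responds to the labels. In the rest of this appendix, constants depend only on $\alpha,M,\eta$.

Fix inputs $x_0,\dots,x_n$. Put $u_i=\Phi_{x_i}$ and $\mathcal E=\operatorname{span}\{u_0,\dots,u_n\}$. For $V\in\mathcal E$, define $g(V)\in\mathcal E$ by $\langle g(V),u\rangle=\mathbb E_Vu$ for all $u\in\mathcal E$, and let

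$$\mathcal T(V)=V+\frac\alpha n\sum_{i=1}^n\chi(\mathbb E_Vu_i)u_i.$$

**Lemma B.2 (Response of the Gibbs measure).** The map $\mathcal T$ is a diffeomorphism of $\mathcal E$. The derivative $\Gamma_\xi$ of $h=g\circ\mathcal T^{-1}$ is symmetric. On $\mathcal K=\{\xi\in\mathcal E:\|\xi\|_\infty\le3\alpha M\}$,

$$cI\preceq\Gamma_\xi\preceq CI,\qquad\|\Gamma_\xi-\Gamma_{\xi'}\|_{\rm op}\le C\|\xi-\xi'\|_\infty.$$

*Proof.* The derivative of $g$ is the covariance operator $\Sigma_V$, given by $\langle u,\Sigma_Vu\rangle=\operatorname{Var}_{\pi_V}u$. Centering gives $\Sigma_0=I$. If $\|V-V'\|_\infty\le\delta$, the densities of $\pi_V$ and $\pi_{V'}$ differ by a factor of at most $e^{2\delta}$. Since $\operatorname{Var}u=\min_t\mathbb E(u-t)^2$,

$$e^{-2\delta}\Sigma_V\preceq\Sigma_{V'}\preceq e^{2\delta}\Sigma_V.\tag{2}$$

Let $\Lambda_V=\frac\alpha n\sum_{i\ge1}\chi'(\mathbb E_Vu_i)\,u_i\otimes u_i$, so that $0\preceq\Lambda_V\preceq\alpha M^2I$. The derivative of $\mathcal T$ is $(\Sigma_V^{-1}+\Lambda_V)\Sigma_V$, which is invertible. Also $\|\mathcal T(V)-V\|_\infty\le\alpha M$. Thus $\mathcal T$ is a proper local diffeomorphism of a finite-dimensional vector space, and hence a global one by Hadamard's theorem. For $V=\mathcal T^{-1}\xi$,

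$$\Gamma_\xi=(\Sigma_V^{-1}+\Lambda_V)^{-1}.$$

On $\mathcal K$ we have $\|V\|_\infty\le4\alpha M$, so (2) gives the two-sided bound. In particular, $h$ is Lipschitz in $L^2$ on the convex set $\mathcal K$. For $V'=\mathcal T^{-1}\xi'$, this gives $|\mathbb E_Vu_i-\mathbb E_{V'}u_i|\le C\|\xi-\xi'\|$. Since $\chi$ and $\chi'$ are Lipschitz,

$$\|V-V'\|_\infty+\|\Lambda_V-\Lambda_{V'}\|_{\rm op}\le C\|\xi-\xi'\|_\infty.$$

By (2), the same bound holds for $\|\Sigma_V-\Sigma_{V'}\|_{\rm op}$. Inversion is Lipschitz on operators bounded below by $cI$, which finishes the proof. ∎

For labels $y$, put $\xi(y)=\frac\alpha{2n}\sum_{i=1}^ny_iu_i\in\mathcal K$. Equation (1) says that $\mathcal T(V)=\xi(y)$. Therefore

$$f(x_i)=\langle h(\xi(y)),u_i\rangle.\tag{3}$$

**Proof of Theorem 4.6.**

*Step 1: reduction to small margins.* Let $Z_0$ be an independent sample, let $f'$ be trained on $Z_0,Z_2,\dots,Z_n$, and put $s_i=\|\Phi_{X_i}\|$. By exchangeability,

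$$2\,\mathrm{gap}_n(\mu)=\mathbb E[Y_1\operatorname{sgn}f(X_1)]-\mathbb E[Y_1\operatorname{sgn}f'(X_1)].\tag{4}$$

We first arrange that $s_0\le s_1$. Let $q=\mathbb P(s_0\le s_1\mid Z_1)$. Since $\mathbb P(q\le t)\le t$, we have $q>0$ almost surely and $\mathbb Eq^{-1/2}\le2$. Insert the weight $\omega=\mathbf 1\{s_0\le s_1\}/q$ in both expectations in (4).

The first is unchanged, because $\mathbb E[\omega\mid Z_1,\dots,Z_n]=1$. In the second, the symmetry of $f'$ in its training samples lets us replace $\omega$ by

$$\bar\omega=\frac1{nq}\sum_{j\in\{0,2,\dots,n\}}\mathbf 1\{s_j\le s_1\}.$$

The second expectation therefore changes by at most $\mathbb E|\bar\omega-1|\le\mathbb E(nq)^{-1/2}\le2/\sqrt n$.

By (1), the potential $V'$ of $f'$ satisfies

$$\mathcal T(V')=\xi(Y)+\frac\alpha n(c_0'Y_0u_0-c_1'Y_1u_1)\in\mathcal K,$$

where $c_i'=(1+e^{Y_if'(X_i)})^{-1}\in(0,1)$. Lemma B.2 gives $|f(X_1)-f'(X_1)|\le Cs_1(s_0+s_1)/n$. If $\omega\ne0$ and the two signs differ, it follows that $s_1>0$ and $|f(X_1)|\le Cs_1^2/n$. This last event does not involve $Z_0$. Integrating out $\omega$ and using exchangeability again,

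$$|\mathrm{gap}_n(\mu)|\le\frac1{\sqrt n}+\frac1n\sum_{i=1}^n\mathbb P\big(s_i>0,\ |f(X_i)|\le Cs_i^2/n\big).\tag{5}$$

*Step 2: anti-concentration.* Condition on the training inputs, and order them so that $s_1\ge\dots\ge s_l>0$ and the remaining norms vanish. The labels are conditionally independent. Apply Lemma B.2 with $x_0=x_1$, and set

$$\bar\xi=\mathbb E\xi(Y),\qquad \bar\Gamma=\Gamma_{\bar\xi},\qquad a_{ij}=\langle\hat u_i,\bar\Gamma\hat u_j\rangle,\qquad b_i^2=\sum_{j\le i}a_{ij}^2.$$

For $i\le l$, regard $H_i=nf(X_i)/(\alpha s_i^2)$ as a function of the labels. By (3), for $j\le i$,

$$\partial_jH_i(y)=\frac{s_j}{s_i}\int_0^1\langle\hat u_i,\Gamma_{\xi_t}\hat u_j\rangle\,dt.$$

Here $\xi_t$ traverses a segment in $\mathcal K$ with increment $\alpha u_j/n$ and one endpoint $\xi(y)$. Hence Lemma B.1 applies with $J=\{1,\dots,i\}$, coefficients $a_{ij}$, factors $\lambda_j=s_j/s_i\ge1$, a sufficiently large constant $K$, and

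$$R(y)=C\big(\|\xi(y)-\bar\xi\|_\infty+1/n\big).$$

Symmetrization and Assumption 4.1 give $\mathbb ER\le C/\sqrt n$. The conditional probability of the $i$th event in (5) is thus at most $C/b_i$.

*Step 3: summation.* For $I\subseteq\{1,\dots,l\}$, let $S_I=\sum_{i\in I}\hat u_i\otimes\hat u_i$. Then

$$2\sum_{i\in I}b_i^2\ge\sum_{i,j\in I}a_{ij}^2=\|\bar\Gamma^{1/2}S_I\bar\Gamma^{1/2}\|_F^2\ge c\|S_I\|_F^2\ge\frac{c|I|^2}D.$$

Let $I$ index the $r$ smallest values of $b_i$. This shows that the $r$th smallest is at least $c\sqrt{r/D}$. Hence $\sum_i1/b_i\le C\sqrt{nD}$, and (5) proves the theorem. ∎

**Proof of Lemma 4.7.** This is the usual argument for Welch's bound. For $S=\sum_{i=1}^l\hat\Phi_{x_i}\otimes\hat\Phi_{x_i}$, we have $\gamma l\le\operatorname{tr}(S\Pi)\le\sqrt d\,\|S\|_F$. The sum in Definition 4.5 equals $\|S\|_F^2$. ∎

## C Proofs of Sections 4.3 and 4.4

We use the partial fraction expansion

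$$\tanh t=\sum_{l\ge0}\frac{2t}{t^2+\omega_l^2},\qquad\omega_l=(l+\tfrac12)\pi.\tag{6}$$

For odd $r$, it shows that the Taylor coefficient $t_r$ of $\tanh$ satisfies $|t_r|=2\sum_l\omega_l^{-r-1}\ge2^{-r}$.

### C.1 Lower bounds for Tanh

**Proof of Lemma 4.8.** Let $v^0=(-\frac{N-1}2,\dots,\frac{N-1}2)$, with consecutive integer entries. Its odd power sums vanish. The map $v\mapsto(\sum_jv_j^r)_{r=1}^N$ is a local diffeomorphism at $v^0$, by the Vandermonde determinant.

Write $q(t)=\sum_r\beta_rt^r$. If $\kappa$ is small enough, then for every $q\in\mathcal Q$ and $\varepsilon\in(0,1]$ there is $v$, in a fixed bounded neighborhood of $v^0$, with

$$\frac1N\sum_jv_j^r=\kappa\varepsilon^{N-r}\beta_r/t_r\qquad(r\le N,\ r\text{ odd}).$$

Take $b^{q,\varepsilon}=\varepsilon v$. Taylor expansion gives $\frac1N\sum_j\tanh(tb_j^{q,\varepsilon})=\kappa\varepsilon^Nq(t)+O(\varepsilon^{N+2})$. ∎

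Let $q_r$ be the orthonormal polynomials for the law of the first coordinate $w_1$. By symmetry, $q_r$ is odd when $r$ is odd. For a unit vector $\theta\in\mathbb R^p$, put $e_{r,\theta}(w)=q_r(w\cdot\theta)$.

**Lemma C.1 (Ridge polynomials).** Let $N$ be odd. Let $\mathcal O$ be the space of odd polynomials on $\mathbb R^p$ of degree at most $N$, and let $d=\dim\mathcal O$. Then $d\ge\frac12\binom{N+p}p$. There is a law on the odd integers $r\le N$ such that, for an independent uniform unit vector $\theta$,

$$\mathbb E[e_{r,\theta}\otimes e_{r,\theta}]=\Pi_{\mathcal O}/d,$$

where $\Pi_{\mathcal O}$ is the orthogonal projection onto $\mathcal O$.

*Proof.* Let $\mathcal V_r$ be the space of polynomials of degree at most $r$ that are orthogonal to all polynomials of lower degree. Its dimension is $d_r=\binom{r+p-1}r$.

Given $w\cdot\theta=t$, we have $w=t\theta+\sqrt{1-t^2}\,v$, with $v$ uniform in the unit ball of $\theta^\perp$. Odd moments of $v$ vanish. So for a polynomial $P$, the function $\mathbb E[P\mid w\cdot\theta=t]$ is a polynomial of degree at most $\deg P$, with value $P(\theta)$ at $t=1$.

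It follows that $e_{r,\theta}\in\mathcal V_r$. For $P\in\mathcal V_r$, the conditional expectation is orthogonal to lower powers of $t$, so it equals $\langle P,e_{r,\theta}\rangle q_r(t)$. The zeros of $q_r$ lie in $(-1,1)$, and hence

$$\langle P,e_{r,\theta}\rangle=P(\theta)/q_r(1).$$

Apply the divergence theorem to $wP(w)^2$. Since $w\cdot\nabla P-rP$ has degree below $r$, this gives $\mathbb E_\theta P(\theta)^2=(1+2r/p)\|P\|^2$. Therefore $\mathbb E_\theta[e_{r,\theta}\otimes e_{r,\theta}]$ is a multiple of the projection onto $\mathcal V_r$. Taking traces shows that the multiple is $1/d_r$.

In particular, the $e_{r,\theta}$ span $\mathcal V_r$. Counting dimensions gives $\mathcal O=\bigoplus_{r\le N,\ r\text{ odd}}\mathcal V_r$. Choose $r$ with probability $d_r/d$. Finally, $d_r\ge d_{r-1}$ gives $2d\ge\sum_{r=0}^Nd_r=\binom{N+p}p$. ∎

**Lower bounds in Theorem 4.10.** Draw $(r,\theta)$ as in Lemma C.1 with $p=k$. Apply Lemma 4.8 to the polynomials $q_r$. On the graph with invertible filter, use the features

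$$\mathbf F=G(\mathbf A)^{-1}b^{q_r,\varepsilon}\theta^\top.$$

These are admissible for small $\varepsilon$, and $z_j=b_j^{q_r,\varepsilon}\theta$. Proposition 4.4 applies with $\delta_\varepsilon=\kappa\varepsilon^N/\sqrt3$ and $U=\sqrt3\,a\,e_{r,\theta}(w)$. Here $\|U\|=1$ and $d\ge\frac12\binom{N+k}k$. ∎

**Lower bound in Theorem 4.14.** Use Lemmas 4.8 and C.1 with $N/2$ in place of $N$ and $p=2k$. Write $\theta=(\theta',\theta'')$, and let $\iota$ swap the two blocks of $\mathbb R^{2k}$. With $b=b^{q_r,\varepsilon}$, give the endpoints of the $j$th edge the features $b_j\theta'$ and $b_j\theta''$. Their node vectors are $b_j\theta$ and $b_j\iota\theta$. The rescaled pooled unit converges to

$$U=\tfrac{\sqrt3}2a\,(e_{r,\theta}+e_{r,\iota\theta})=\sqrt3\,a\,\Pi e_{r,\theta},$$

where $\Pi$ is the orthogonal projection onto $\iota$-invariant functions.

Thus $\|U\|\le1$ and $\mathbb E[U\otimes U]\preceq I/d$. Comparing leading terms shows that $U=0$ only if $\iota\theta=-\theta$, a null event. The swap permutes the monomials of odd degree and fixes none, so $\mathbb E\|U\|^2=\operatorname{tr}(\Pi|_{\mathcal O})/d=1/2$. Proposition 4.4 applies with $d\ge\frac12\binom{N/2+2k}{2k}\ge c(k)N^{2k}$. ∎

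### C.2 Upper bounds for Tanh

**Proof of Lemma 4.9.** Constants in this proof depend only on $B$. Fix an input, put $v_j=z_j/B$, and pad the list with zeros to length $N$. For an odd function $g$, define

$$S_g(w)=\sum_{j=1}^Ng(w\cdot v_j).$$

For odd $r$, put $P_r(w)=\sum_j(w\cdot v_j)^r$, and let $P_*=\max_{r\le N,\ r\text{ odd}}\|P_r\|$.

The pooled unit is a multiple of $aS_\tau$, where $\tau(t)=\tanh(Bt)$. We will approximate $S_\tau$ within $\frac12\|S_\tau\|$ by a polynomial of degree at most $L$, with $L$ independent of the input. Lemma 4.7 with $\gamma=3/4$ then gives

$$D\le2\binom{L+p}p.\tag{7}$$

Let $\Omega_\varrho$ be the closed region bounded by the ellipse with foci $\pm1$ and semiaxis sum $\varrho$. Fix $\varrho>1$ so close to one that $|\operatorname{Im}(B\lambda z)|\le\pi/4$ for all $\lambda,z\in\Omega_\varrho$. Then $|\tau(\lambda z)|\le1$ for such $\lambda,z$.

*Step 1: the first odd power sums control all others.* Let $\Omega$ be $\Omega_\varrho$ or $\Omega_{\sqrt\varrho}$. We claim that, for $b\in[-1,1]^N$ and $g$ odd and holomorphic near $\Omega$,

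$$\Big|\sum_jg(b_j)\Big|\le C^N\epsilon\,\sup_\Omega|g|,\qquad\epsilon=\max_{r\le N,\ r\text{ odd}}\Big|\sum_jb_j^r\Big|.\tag{8}$$

Split $Q(t)=\prod_j(1+b_jt)$ into its even and odd parts $Q_e,Q_o$, and let $R(t)=\sum_jb_j/(1-b_j^2t^2)$. The logarithmic derivative of $Q(t)/Q(-t)$ is $2R(t)$. Hence, as power series,

$$Q_o(t)=Q(-t)\int_0^tR(s)\frac{Q(s)}{Q(-s)}\,ds,\qquad R=\frac{Q_o'Q_e-Q_e'Q_o}{\prod_j(1-b_j^2t^2)}.$$

The coefficients of $R$ of degree below $N$ have modulus at most $\epsilon$. Since $\deg Q_o\le N$, the first identity shows that the coefficients of $Q_o$ are dominated by those of

$$\epsilon\,(1+t)^N\frac t{1-t}\Big(\frac{1+t}{1-t}\Big)^N.$$

Evaluating at $t=1/2$ shows that their absolute values sum to at most $9^N\epsilon$. The numerator $W$ in the second identity therefore has absolute coefficient sum at most $2N18^N\epsilon$. Its degree is at most $2N-2$. On $\partial\Omega$, which has positive distance from $[-1,1]$,

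$$\Big|\sum_j\frac{b_j}{z^2-b_j^2}\Big|=\Big|\frac{z^{2N-2}W(1/z)}{\prod_j(z^2-b_j^2)}\Big|\le C^N\epsilon.$$

Since $g$ is odd, $g(b_j)=\frac1{2\pi i}\oint_{\partial\Omega}g(z)\frac{b_j}{z^2-b_j^2}\,dz$. This proves (8). Taking $b_j=w\cdot v_j$ and $L^2$ norms gives

$$\|S_g\|\le C^NP_*\sup_\Omega|g|.\tag{9}$$

*Step 2: the pooled unit controls the first power sums.* Let $w'$ be the projection of $w$ onto a subspace of dimension $m=\min(N,p)$ that contains all $v_j$. On the unit ball, its density is proportional to $(1-|w'|^2)^{(p-m)/2}$, so it is radially nonincreasing.

Consider the $L^2$-valued holomorphic function $H(\lambda)=S_{\tau(\lambda\,\cdot)}$ on the interior of $\Omega_\varrho$. By (9), $\|H(\lambda)\|\le C^NP_*$ there. For $\lambda\in[1/2,1]$, the density of $\lambda w'$ is at most $2^m$ times that of $w'$. Hence $\|H(\lambda)\|\le2^{N/2}\|S_\tau\|$ on this segment.

Fix a circle $|\lambda|=\delta<1/2$ inside the ellipse. In the ellipse slit along $[1/2,1]$, the harmonic measure of the slit is at least some $\omega=\omega(B)\in(0,1)$ on this circle. The maximum principle for the subharmonic function $\log\|H\|$, that is, the two-constants theorem, gives

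$$\|H(\lambda)\|\le C^N\|S_\tau\|^\omega P_*^{1-\omega}\qquad(|\lambda|=\delta).$$

The $r$th Taylor coefficient of $H$ at zero is $t_rB^rP_r$. Cauchy's estimate and $|t_r|\ge2^{-r}$ give $P_*\le C^N\|S_\tau\|^\omega P_*^{1-\omega}$. Thus

$$P_*\le C^N\|S_\tau\|.\tag{10}$$

*Step 3: approximation of degree $O(N)$.* As $|\tau|\le1$ on $\Omega_\varrho$, Bernstein's theorem bounds its $r$th Chebyshev coefficient by $2\varrho^{-r}$. The $r$th Chebyshev polynomial is at most $\varrho^{r/2}$ in modulus on $\Omega_{\sqrt\varrho}$. So the degree-$L$ Chebyshev truncation $\tau_L$ is odd and satisfies $|\tau-\tau_L|\le C\varrho^{-L/2}$ there.

By (9) and (10), there is an integer $K=K(B)\ge1$ with

$$\|S_\tau-S_{\tau_{KN}}\|\le\tfrac14\|S_\tau\|.\tag{11}$$

Now (7) gives $D\le2\binom{KN+p}p\le2K^p\binom{N+p}p$. This proves the lemma when $p<6KN$.

*Step 4: lowering the degree in high dimension.* Suppose $\nu=p/(3KN)\ge2$. For odd $r$ with $N<r\le KN$, apply (8) to $b_j=w\cdot v_j/|w'|$ and $g(t)=t^r$. This gives

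$$|P_r(w)|\le C^N\max_{i\le N,\ i\text{ odd}}|P_i(w)|\,|w'|^{r-i}.$$

The radius and direction of $w'$ are independent, and $|w'|^2$ has law $\mathrm{Beta}(\frac m2,\frac{p-m}2+1)$. Since $P_i$ is homogeneous,

$$\big\|P_i|w'|^{r-i}\big\|^2=\|P_i\|^2\prod_{l=i}^{r-1}\frac{m+2l}{p+2+2l}\le P_*^2\,\nu^{-(r-N)}.$$

Together with (10), this yields $\|P_r\|\le C^N\nu^{-(r-N)/2}\|S_\tau\|$.

The monomial coefficients of $\tau_{KN}$ have absolute sum at most $3^{KN+1}$, because those of the $r$th Chebyshev polynomial have absolute sum at most $3^r$. Deleting all monomials of degree above $N+J$ therefore changes $S_{\tau_{KN}}$ by at most

$$C_1^N\nu^{-(J+1)/2}\|S_\tau\|,$$

for some $C_1=C_1(B)\ge1$. Let $J\ge0$ be the least integer with $\nu^{J+1}\ge16C_1^{2N}$. By (11), the bound (7) holds with $L=N+J$. Moreover, $\nu^J\le16C_1^{2N}$ and $1+p/N=1+3K\nu\le\nu^C$. Hence

$$D\le2(1+p/N)^J\binom{N+p}p\le C^N\binom{N+p}p.$$

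Since $\min(N,p)=N$ in this case, the proof is complete. ∎

The upper bounds in Theorems 4.10 and 4.14 follow from Theorem 4.6 and Lemma 4.9, with $p=k$ and $p=2k$ respectively.

### C.3 Other activations

**Proof of Proposition 4.13.** For ReLU, let $\bar z$ be the average of the $|z_j|$. Rotation invariance and the triangle inequality give

$$\langle\Phi_x,\sqrt3\,a\rangle=\frac{\bar z}{\sqrt3}\,\mathbb E(w_1)_+,\qquad\|\Phi_x\|\le\frac{\bar z}{\sqrt3}\,\|(w_1)_+\|.$$

By symmetry and Hölder's inequality,

$$\frac{(\mathbb E(w_1)_+)^2}{\mathbb E(w_1)_+^2}=\frac{(\mathbb E|w_1|)^2}{2\mathbb Ew_1^2}\ge\frac{(\mathbb Ew_1^2)^2}{2\mathbb Ew_1^4}=\frac{p+4}{6(p+2)}\ge\frac16.$$

Lemma 4.7 gives $D\le36$. Theorem 4.6 and Proposition 4.3 then give the rate.

For the clipped activation, the edgeless graph has $\tilde L=I$. Use the features $(b+\varepsilon,b-\varepsilon,-b,-b)$, where $[b-\varepsilon,b+\varepsilon]\subset(1/2,1)$. Then

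$$\Phi_x=\frac a4\big[\varphi(w(b+\varepsilon))+\varphi(w(b-\varepsilon))-2\varphi(wb)\big].$$

For $a\ne0$, this is nonzero exactly when $1/(2|w|)\in(b-\varepsilon,b+\varepsilon)$. Choose $L$ disjoint intervals, and let $X$ be uniform on the resulting inputs. Counting only the inputs observed once, Proposition 4.3 gives $\mathrm{gap}_n\ge\frac12(1-1/L)^{n-1}$. Let $L\to\infty$. ∎

## D Proof of Theorem 5.1

Constants here are absolute, and we take $C_0\ge5$. On the cycle, $\tilde L=(\mathbf A+I)/3$. The cosine vector is an eigenvector, with eigenvalue $\lambda=(1+2\cos(2\pi/N))/3\in[1/2,1]$. Therefore

$$\Phi_\theta(a,w)=a\,g(\lambda w\cdot\theta),\qquad g(t)=\frac1N\sum_{j=1}^N\tanh\big(t\cos(2\pi j/N)\big).$$

*Step 1: the size of $g$.* For $\beta>0$, summing a geometric series gives

$$\frac{2\cos\phi}{\cos^2\phi+\sinh^2\beta}=\frac4{\cosh\beta}\sum_{r\ge1,\ r\text{ odd}}(-1)^{(r-1)/2}e^{-r\beta}\cos r\phi.$$

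Averaging over $\phi=2\pi j/N$ keeps only the multiples of $N$. For $0<t\le1$, put $\beta_l(t)=\operatorname{arsinh}(\omega_l/t)$. Then (6) gives

$$|g(t)|=\sum_{l\ge0}\frac2{\sqrt{t^2+\omega_l^2}\,\cosh(N\beta_l(t))}.$$

Keep only the first term for a lower bound, and use $e^{\beta_l-\beta_0}\ge l+1$ for an upper bound. This yields

$$e^{-N\beta_0(t)}\le|g(t)|\le3e^{-N\beta_0(t)}.$$

The function $\beta_0$ is decreasing, with $\beta_0(1)>1$ and $\beta_0(0.47)<2$. In particular, $\|\Phi_\theta\|_\infty\le3e^{-N}$.

*Step 2: small overlaps.* The event $w\cdot\theta\ge0.94$ contains a ball of radius $0.03$. So the common norm $s=\|\Phi_\theta\|$ satisfies

$$s\ge e^{-Ck-N\beta_0(0.94\lambda)}\ge e^{-Ck-2N}.$$

For distinct $\theta,\theta'\in\Theta$, we have $|\theta\pm\theta'|\le\sqrt3$. Thus at least one of $|w\cdot\theta|$ and $|w\cdot\theta'|$ is below $0.9$, and

$$\mathbb E_\pi|\Phi_\theta\Phi_{\theta'}|\le6e^{-N\beta_0(0.9\lambda)}s\le e^{Ck-cN}s^2.$$

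The last step uses that $\beta_0(0.9\lambda)-\beta_0(0.94\lambda)$ has a positive minimum on $[1/2,1]$. For $C_0$ large, the overlap is at most $s^2/(16n)$.

*Step 3: memorization.* A spherical cap $\{v:v\cdot\theta>1/2\}$ has measure at most $e^{-k/8}$. Maximality therefore gives $|\Theta|\ge\frac12e^{k/8}$. The $n$ sampled directions are distinct with probability at least $1-n^2e^{-k/8}\ge1-e^{-k/16}$. Assume that they are.

In (1), we have $c_i\in[1/4,1]$ and $\|V\|_\infty\le3\alpha e^{-N}\le1$. Both $V$ and $\Phi_{X_i}$ are odd in $a$, so

$$f(X_i)=\frac{\mathbb E_\pi[\Phi_{X_i}\sinh V]}{\mathbb E_\pi\cosh V}.$$

The functions $\cosh V$ and $\sinh(V)/V$ take values in $[1,2]$. Separating the $i$th term of $V$ from the others gives

$$Y_i\,\mathbb E_\pi[\Phi_{X_i}\sinh V]\ge\frac\alpha n\Big(\frac{s^2}4-2n\cdot\frac{s^2}{16n}\Big)=\frac{\alpha s^2}{8n}.$$

Hence $Y_if(X_i)\ge\alpha s^2/(16n)\ge\alpha e^{-5N}$ when $C_0$ is large enough. ∎
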